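# Conditional Kernel Meta-Learning from Few Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit kernel meta-learning uses $T$ regression tasks to learn a distribution of random features, and then applies kernel ridge regression to $n$ examples of a new task. We ask how many tasks are needed to compete with the best such kernel. We allow every environment with bounded labels and every ridge parameter of order at least $1/n$. The main example is the class of all translation-invariant kernels with bounded frequencies on a $d$-dimensional cube.

If the kernel is fixed before the new labels are seen, $\Omega(n)$ tasks can be necessary. We show that letting these labels influence the kernel makes the dependence on $n$ polylogarithmic. If the input distributions are known, and $n$ and $T/d$ exceed polylogarithmic thresholds, one can select a kernel with excess transfer risk $\tilde O(\sqrt{d/T})$. This is optimal up to logarithms when the frequency range is polynomially large. With unknown input distributions, a mixture of kernel predictors attains the same rate on average over $n/2$ to $n$ shots, and the rate $\tilde O((d/T)^{1/3})$ at exactly $n$ shots. If the tasks share an input distribution, these bounds are multiplied by the bias-variance bound of the competing kernel. The results are statistical: our algorithms take exponential time.

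## 1 INTRODUCTION

Meta-learning compensates for a shortage of examples with data from related tasks. Tasks are often in short supply as well, so it matters how many of them are needed.

Falk et al. [2022] proposed Implicit Kernel Meta-Learning (IKML). It learns the feature distribution of a kernel and passes that kernel to kernel ridge regression (KRR). In their synthetic experiment it performs about as well as an oracle that knows the kernel generating the tasks. Their bound does not account for this, since it contains a term $1/(\lambda\sqrt n)$, while the Bayesian choice of the ridge parameter at a fixed noise level is $\lambda\asymp1/n$. They regard the dependence on $\lambda$ as an artifact. Their first open question is whether the method can be made *conditional*, with a kernel that adapts to the new task.

We show that the two issues are connected. At $\lambda\asymp 1/n$ a kernel can usefully contain about $n$ frequencies, and each task may exhibit only one of them. An unconditional method then needs about $n$ tasks. On the other hand, every task, including the new one, supplies about $n$ labels. This suggests that a conditional method needs only as many tasks as there are parameters in *one* feature. We prove this up to logarithms, with no model for how the tasks are related.

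**Contributions** Let the labels and features be bounded and let $\lambda\gtrsim1/n$. Let $H$ be the metric entropy of a single feature, which is $\tilde O(d)$ for bounded frequencies on a cube.

- With no knowledge of the environment, we obtain excess transfer risk $\tilde O(\sqrt{H/T})$ on average over a window of shot counts, and $\tilde O((H/T)^{1/3})$ at exactly $n$ shots (Theorem 1).
- With known input distributions, and $n$ and $T/H$ at least polylogarithmic, we obtain $\tilde O(\sqrt{H/T})$ at exactly $n$ shots, using KRR with a single selected kernel (Theorem 2).
- With a shared input distribution, both bounds scale with the bias-variance bound of the competing kernel. If that kernel also matches the second moments of the environment and the noise level is fixed, we attain its excess over the noise up to a factor $1+o(1)$ (Corollary 1).
- For translation-invariant kernels with a large enough frequency range, the rate $\sqrt{H/T}$ is optimal up to logarithms, and every method that is affine in the new labels needs $\Omega(n)$ tasks (Theorem 3).

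**Related Work** Classical transfer bounds [Baxter, 2000, Pentina and Ben-David, 2015, Maurer et al., 2016] contain a complexity term that decreases with $T$ but not with $n$. Faster rates are known when the training tasks span a shared representation, which requires $T$ to be at least its dimension [Du et al., 2021, Meunier et al., 2023]. For finite dictionaries, a logarithmic dependence on the dictionary size is known under sparsity and restricted eigenvalue or coherence conditions [Lounici et al., 2011, Balasubramanian et al., 2013, Kassraie et al., 2022]. We need none of these conditions, and we compete with the actual risk of KRR with leading constant one.

Conditional meta-learning is usually motivated by environments in which no single meta-parameter is adequate [Denevi et al., 2020, Wang et al., 2020]. Zhen et al. [2020] give a kernel version. Here conditioning helps even when the goal is only to match one fixed kernel.

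Several ideas are borrowed. Pooling the new task with the old ones is the reduction from multitask learning to improper meta-learning of Aliakbarpour et al. [2024], and is implicit in hierarchical Bayes [Baxter, 1997]. Our first algorithm is a progressive mixture [Catoni, 2004]; Alquier et al. [2017] use exponential weights over representations. We also use leverage sampling of features [Bach, 2017, Avron et al., 2017], leave-one-out analysis of ridge regression [Mourtada and Rosasco, 2022], truncated means [Catoni, 2012], and chaining with priors [Audibert and Bousquet, 2007].

The main obstacle in Theorem 2 is that the same labels both select and fit the kernel. Uniform stability [Bousquet and Elisseeff, 2002] is of order $1/(\lambda n)$ and gives nothing here. We instead extrapolate hold-out validation to an empty hold-out set, in the spirit of the jackknife and of Cook and Stefanski [1994].

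**Organization** Sec. 2 states the problem and Sec. 3 the algorithms. Secs. 4 and 5 give upper and lower bounds, and Sec. 6 concludes. Complete proofs are in the appendix.

## 2 META-LEARNING PROBLEM

**Tasks** A task $\mu$ is a distribution on $\mathcal X\times[-1,1]$, with risk $\mathcal R_\mu(f)=\mathbb E(f(x)-y)^2$ and regression function $f_\mu$. We write $\|\cdot\|_\mu$ for the $L^2$ norm of its input marginal. Tasks are drawn from an arbitrary environment $\rho$, and $\mathcal E^*=\mathbb E_{\mu\sim\rho}\mathcal R_\mu(f_\mu)$.

A meta-learner receives datasets $D_1,\dots,D_T$ from independent tasks, each with $n+1$ i.i.d. examples, where $n\ge2$. Given $i\le n$ examples $D$ of a new task, it returns a predictor $\hat f$. Its transfer risk is $\mathcal E_i(\hat f)=\mathbb E\,\mathcal R_\mu(\hat f)$, with the expectation taken over everything.

**Kernel Integral Forms** Let $\varphi:\mathcal X\times\Omega\to\mathbb R^o$ be measurable with $\|\varphi\|\le1$. For a finite measure $\tau$ on $\Omega$, of total mass $|\tau|$, put
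$$k_\omega(x,x')=\varphi(x,\omega)^\top\varphi(x',\omega),\qquad K_\tau=\int k_\omega\,d\tau(\omega).$$
The RKHS norm of $K_\tau$ is $\|\cdot\|_\tau$. With $G$ the Gram matrix of $K_\tau$ on $D$, the inner algorithm is
$$A_\tau(D)(x)=\sum_j\alpha_jK_\tau(x_j,x),\qquad \alpha=(I+G)^{-1}y .$$
Its transfer risk with $i$ shots is $\mathcal E_i(\tau)$.

The ridge parameter is absorbed into the mass. At $n$ shots, $A_\tau$ is KRR with feature distribution $\tau/|\tau|$ and $\lambda=1/(n|\tau|)$. We fix $s\ge1$ and compete with all $\tau$ such that $|\tau|\le s$. This covers every pushforward distribution on $\Omega$ and every $\lambda\ge1/(sn)$. Throughout, $c,C,C_0$ are positive constants depending only on $s$.

**Entropy** Put $L=\log(nT)$ and $\zeta=(nT)^{-6}$. We assume a set $\Omega_0\subset\Omega$ of $N$ points such that every $k_\omega$ is uniformly within $\zeta$ of some $k_{\omega'}$ with $\omega'\in\Omega_0$. Define
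$$H=\log(2N/\zeta).$$

**Example 1** (Bochner Kernels). *Take $\mathcal X=[0,2\pi]^d$, $\Omega=[-R,R]^d$ with $R\ge1$, and $\varphi=(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$. A grid gives $H=O(d\log(dRnT))$. Likewise, a bounded neural feature that is $R$-Lipschitz in $p$ weights from the unit ball has $H=O(p\log(RnT))$.*

**Scale of the Risk** Let $\Sigma_\mu$ be the integral operator of $K_\tau$ under the input marginal of $\mu$, and let $d_{\rm eff}=\mathbb E_\mu\operatorname{tr}\Sigma_\mu(\Sigma_\mu+1/n)^{-1}$. Define
$$\mathcal B(\tau)=\mathbb E_\mu\inf_g\Big\{\|f_\mu-g\|_\mu^2+\frac{\|g\|_\tau^2}{n}\Big\}+\frac{d_{\rm eff}+1}{n}.$$
Up to a constant, this is the usual bias-variance bound on $\mathcal E_n(\tau)-\mathcal E^*$. It lies in $[1/n,\,s+2]$. Our bounds are stated in terms of
$$\Gamma(\tau)=\begin{cases}\mathcal B(\tau)&\text{if all tasks have the same input marginal,}\\ 1&\text{otherwise.}\end{cases}$$

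## 3 CONDITIONAL KERNEL META-LEARNING

### 3.1 FEATURE LISTS

A *list* $S$ consists of $M(S)\ge1$ pairs $(\omega_k,a_k)\in\Omega_0\times\{0,\zeta,\dots,1-\zeta\}$ with $\sum_ka_k\le2s$. We identify it with the measure $\sum_ka_k\delta_{\omega_k}$. The weights $\pi(S)=e^{-M(S)H}$ sum to at most one. We write $\operatorname{clip}$ for the projection onto $[-1,1]$.

### 3.2 REWEIGHTING THE FEATURES

Fix $1\le m\le\lceil n/2\rceil$ and the window $\mathcal I=\{n-m+1,\dots,n\}$. Let $h^D_{S,i}$ be the clipped output of $A_S$ on the first $i$ examples of $D$. The sequential loss
$$\ell_i(S,D)=\sum_{j\in\mathcal I,\ j<i}\big(h^D_{S,j}(x_{j+1})-y_{j+1}\big)^2$$
uses only those $i$ examples.

> **Algorithm 1** Feature Reweighting
>
> 1. For $0\le t\le T$ and $i\in\mathcal I$, form the probability weights
> $$q_{t,i}(S)\propto\pi(S)\exp\Big(-\tfrac18\sum_{t'\le t}\ell_{n+1}(S,D_{t'})-\tfrac18\ell_i(S,D)\Big).$$
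> 2. Return $\hat f_i=\frac1{T+1}\sum_t\sum_Sq_{t,i}(S)\,h^D_{S,i}$ for $i\in\mathcal I$, and their average $\bar f$.

The last term in the exponent makes the method conditional.

### 3.3 EXTRAPOLATED VALIDATION

Let $D^{-J}$ be the dataset $D$ without the examples indexed by $J$. The next lemma expresses KRR on the full dataset as a bounded signed combination of fits that each omit many examples.

**Lemma 1.** *If $n\ge C_0L^5$, there are $n_0\ge cn/L^4$ and real weights $\nu(J)$ on the sets $J\subset\{1,\dots,n\}$ with $n_0\le|J|\le n/2$, such that $\sum_J|\nu(J)|\le8$ and*
$$\Big|A_S(D)(x)-\sum_J\nu(J)A_S(D^{-J})(x)\Big|\le(nT)^{-2}$$
*for all lists $S$, all $x$, and all datasets $D$ of size $n$ with labels in $[-1,1]$.*

Set $\varepsilon=\sqrt{L^5H/T}$ and $\gamma_l=2^{-l}/(100L)$. Let $b$ be the largest $l\ge0$ with $\gamma_l\ge\varepsilon$. Put $\eta_l=\varepsilon/\gamma_l$ and $\kappa=(T+1)n_0/8$.

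> **Algorithm 2** Kernel Selection by Extrapolated Validation
>
> 1. Keep $n$ examples of each training task, add the new dataset, and shuffle the $T+1$ datasets. Call them $D_t$, with tasks $\mu_t$, and write $\operatorname{av}_t$ for the average over them.
> 2. For each $J$ and $t$, compute a pilot predictor $\tilde f_t^J$ from examples outside $J$ only. It is the output $\bar f$ of Algorithm 1 with $n'=\lfloor n/2\rfloor-1$ shots and $m'=\lceil n'/2\rceil$, treating task $t$ as new.
> 3. For a chain of lists $(S_0,\dots,S_b)$, define $g^J_{0,t}=A_{S_0}(D_t^{-J})-\tilde f^J_t$ and $g^J_{l,t}=A_{S_l}(D_t^{-J})-A_{S_{l-1}}(D_t^{-J})$ for $l\ge1$. Put
> $$\hat Y_l=\operatorname{av}_t\sum_J\frac{\nu(J)}{\eta_l|J|}\sum_{j\in J}\operatorname{clip}\big(\eta_l\,y_{tj}\,g^J_{l,t}(x_{tj})\big),\qquad V_l=\operatorname{av}_t\sum_J|\nu(J)|\,\|g^J_{l,t}\|^2_{\mu_t}.$$
> 4. With the convention $M(S_{-1})=0$, select a chain minimizing
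> $$\operatorname{crit}=\operatorname{av}_t\|A_{S_b}(D_t)\|_{\mu_t}^2-2\sum_{l=0}^b\Big[\hat Y_l-\eta_lV_l-\frac{(M(S_l)+M(S_{l-1}))H}{\kappa\eta_l}\Big].$$
> 5. Return $A_{S_b}(D)$, fitted on all $n$ examples of the new task.

A minimizer exists because $\hat Y_l$ is bounded and the penalty grows with the lengths. The input marginals are used only to evaluate the norms.

## 4 GENERALIZATION BOUNDS

Both theorems hold in the setting of Sec. 2, for every environment and every $\tau$ with $|\tau|\le s$.

**Theorem 1.** *With $\epsilon^2=nLH/(mT)$, Algorithm 1 satisfies*
$$\frac1m\sum_{i\in\mathcal I}\big(\mathcal E_i(\hat f_i)-\mathcal E_i(\tau)\big)\le C\,\Gamma(\tau)\,(\epsilon+L\epsilon^2).\tag{1}$$
*If $\delta=(LH/T)^{1/3}\le1/2$ and $m=\lceil\delta n\rceil$, then*
$$\mathcal E_n(\bar f)-\mathcal E_n(\tau)\le C\,\Gamma(\tau)\,(\delta+L\delta^2).\tag{2}$$

**Theorem 2.** *Assume that the input marginal of each task is known, $n\ge C_0L^5$, and $T\ge10^4L^7H$. Then the output $\hat f$ of Algorithm 2 satisfies*
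$$\mathcal E_n(\hat f)-\mathcal E_n(\tau)\le C\,\Gamma(\tau)\,L^{7/2}\sqrt{H/T}.\tag{3}$$

*Proof Sketch.* We first show that a random list of length $O(Ln\Gamma/\gamma)$ matches $\tau$ up to $O(\gamma\mathcal B)$, both in risk and in squared prediction distance. Algorithm 1 spreads the description length of this list over $mT$ predictions. Optimizing $\gamma$ gives (1), and a bound on the slope of the learning curve gives (2). For (3), Lemma 1 reduces the correlation between a predictor and the target to hold-out correlations. We estimate these along a chain of increasingly accurate lists. Appendices A to D give the full proofs. ∎

The number of tasks required depends only logarithmically on $n$, and hence on $1/\lambda$ when $\lambda\asymp1/n$. It does not depend on the rank of the kernel or on the size of a pushforward network. The restriction on $n$ in Theorem 2 is mild: for smaller $n$, (1) with $m=1$ already gives $\tilde O(\Gamma\sqrt{H/T})$.

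The factor $\Gamma$ matters when the competing kernel is good. If the marginal is shared and $\mathcal B(\tau)\asymp n^{-\alpha}$, an additive error of $\sqrt{H/T}$ would call for $Hn^{2\alpha}$ tasks to preserve that rate. Our bounds call for $\tilde O(H)$. In the following case even the leading constant is preserved.

**Corollary 1.** *Assume that the tasks share an input marginal and that $\operatorname{Var}_\mu(y\mid x)=\sigma^2>0$. Assume also that $\mathbb E_\mu f_\mu(x)f_\mu(x')=\sigma^2K_\tau(x,x')$, with $|\tau|\le s$ and $K_\tau(x,x)\ge1$. Under the conditions of Theorem 2,*
$$\mathcal E_n(\hat f)-\mathcal E^*\le\Big(1+C\sigma^{-2}L^{7/2}\sqrt{H/T}\Big)\big(\mathcal E_n(\tau)-\mathcal E^*\big).$$

*Proof.* Let $z(x)$ be a feature map of $K_\tau$, with $\Sigma=\mathbb E\,zz^\top$. The risk of KRR depends only on second moments. The Gaussian posterior variance formula and operator convexity of the inverse therefore give
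$$\mathcal E_n(\tau)-\mathcal E^*=\sigma^2\,\mathbb E\operatorname{tr}\Sigma\Big(I+\sum_{j\le n}z(x_j)z(x_j)^\top\Big)^{-1}\ge\frac{\sigma^2d_{\rm eff}}n.$$
The infimum in $\mathcal B$ equals $n^{-1}\langle f_\mu,(\Sigma_\mu+1/n)^{-1}f_\mu\rangle$, whose mean is $\sigma^2d_{\rm eff}/n$. Also $\sigma^2\le1$, and $\operatorname{tr}\Sigma\ge1$ implies $d_{\rm eff}\ge1/2$. Hence $\mathcal B\le4d_{\rm eff}/n$, and (3) gives the claim. ∎

## 5 LOWER BOUNDS

Call a meta-learner *label-affine* if it returns $v_0+\sum_{j\le n}y_jv_j$, where the functions $v_j\in L^2$ depend only on the training tasks, the new inputs and internal randomness. This includes IKML and every learned representation with a ridge head.

**Theorem 3.** *Consider the Bochner kernels of Example 1, with $R$ an integer. The environments below have uniform inputs, the learner may know this, and $|\tau|\le1$.*

*(a) If $R^d\ge n+1$, then for every label-affine meta-learner there are an environment and a measure $\tau$ with*
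$$\mathcal E_n(\tau)\le8T/n\qquad\text{and}\qquad\mathcal E_n(\hat f)\ge1/8.$$

*(b) There are absolute constants $c,C>0$ such that the following holds whenever $R\ge(CnT)^2$, $T\ge d\log R$ and $a\in[1/n,1/2]$. For every meta-learner and every window $\mathcal I$, including $\{n\}$, there are an environment and a measure $\tau$ with $\mathcal B(\tau)\le5a$ and*
$$\frac1m\sum_{i\in\mathcal I}\big(\mathcal E_i(\hat f_i)-\mathcal E_i(\tau)\big)\ge\frac{c\,a}{L}\sqrt{\frac{d\log R}{T}}.$$

If also $R\ge d$, then $H=O(d\log R)$ in part (b). Thus (3), and (1) with the largest window, are optimal up to powers of $L$ at every scale of $\mathcal B$.

For part (a), take $d=1$ and $R=n+1$. Label-affine methods suffer constant excess risk until $T$ is linear in $n$. By (2), the conditional method has vanishing excess risk in every environment once $T$ exceeds a fixed power of $\log n$.

## 6 CONCLUSION AND FUTURE WORK

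For bounded labels and features and $\lambda\gtrsim1/n$, a conditional meta-learner competes with every feature distribution from a number of tasks governed by the entropy of one feature. Label-affine methods cannot do so.

Three questions remain. *i) Unknown marginals.* At exactly $n$ shots our upper bound has exponent $1/3$, against $1/2$ in the lower bound. *ii) Computation.* Both algorithms enumerate lists. Efficient versions are closely related to sparse regression with arbitrary designs, whose complexity is open [see Chandrasekaran et al., 2025]. *iii) Interpolation.* The constants grow with $s$, so ridgeless regression is not covered.

## REFERENCES

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.
- P. Alquier, T. T. Mai, M. Pontil. Regret bounds for lifelong learning. AISTATS, 2017.
- J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. JMLR, 2007.
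- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression. ICML, 2017.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
- K. Balasubramanian, K. Yu, T. Zhang. High-dimensional joint sparsity random effects model for multi-task learning. arXiv:1309.6814, 2013.
- J. Baxter. A Bayesian/information theoretic model of learning to learn via multiple task sampling. Machine Learning, 1997.
- J. Baxter. A model of inductive bias learning. JAIR, 2000.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.
- O. Catoni. Challenging the empirical mean and empirical variance. Ann. Inst. H. Poincaré, 2012.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
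- G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
- J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA, 1994.
- G. Denevi, M. Pontil, C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine-tuning. NeurIPS, 2020.
- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
- J. I. T. Falk, C. Ciliberto, M. Pontil. Implicit kernel meta-learning using kernel integral forms. UAI, 2022.
- P. Kassraie, J. Rothfuss, A. Krause. Meta-learning hypothesis spaces for sequential decision-making. ICML, 2022.
- K. Lounici, M. Pontil, S. van de Geer, A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. Ann. Statist., 2011.
- A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.
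- D. Meunier, Z. Li, A. Gretton, S. Kpotufe. Nonlinear meta-learning can guarantee faster rates. arXiv:2307.10870, 2023.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. Comptes Rendus Mathématique, 2022.
- A. Pentina, S. Ben-David. Multi-task and lifelong learning of kernels. ALT, 2015.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- R. Wang, Y. Demiris, C. Ciliberto. Structured prediction for conditional meta-learning. NeurIPS, 2020.
- X. Zhen, H. Sun, Y. Du, J. Xu, Y. Yin, L. Shao, C. Snoek. Learning to learn kernels with variational random features. ICML, 2020.

## APPENDIX

We use the matrix Bernstein inequality [Tropp, 2012]. If $X_k$ are independent centered symmetric $q\times q$ matrices with $\|X_k\|\le\gamma$ and $\|\sum_k\mathbb EX_k^2\|\le\gamma$, then
$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|>u\Big)\le2q\exp\Big(-\frac{u^2}{2\gamma(1+u/3)}\Big).\tag{4}$$

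## A LEAVE-ONE-OUT ESTIMATES

Fix $\tau$ with $|\tau|\le s$ and an integer $i\in[n/2,n]$. Draw $q=i+1$ examples from a random task. Let $G$ be their Gram matrix, and put
$$P=(I+G)^{-1},\quad p_j=P_{jj},\quad r_j=\frac{(Py)_j}{p_j},\quad u_j=\frac{r_j}{p_j},\quad W=PGP=P-P^2.$$
By block inversion, $r_j$ is the residual at $x_j$ of KRR fitted to the other $i$ examples. Hence $\mathcal E_i(\tau)=\mathbb E\|r\|^2/q$. We have
$$\frac1{1+s}\le p_j\le1,\qquad\sum_{k\ne j}P_{jk}^2\le1-p_j,\qquad W\preceq P,\qquad W\preceq I-P.\tag{5}$$
Define
$$\beta=y^\top Wy+\sum_j(1-p_j)r_j^2.$$
For $v\in\{r,u\}$, the $j$-th entry of $v-Py$ is at most $C(1-p_j)|r_j|$ in absolute value. Since $P(I-P)P\preceq W$, it follows that
$$v^\top(I-P)v\le C\beta\qquad\text{for }v\in\{r,u\}.\tag{6}$$

**Lemma 2.** *We have $\mathbb E\beta\le Cn\mathcal B$, $\ \mathcal E_i(\tau)-\mathcal E^*\le C\mathcal B$, and $\ \mathcal E_{i-1}(\tau)-\mathcal E_i(\tau)\le C\mathcal B/n$.*

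*Proof.* Write $y=f+\xi$ with $f_j=f_\mu(x_j)$. Given the task and the inputs, the $\xi_j$ are independent and centered, with variance at most one. We use the identity
$$f^\top Pf=\min_g\Big\{\sum_j(f_j-g(x_j))^2+\|g\|_\tau^2\Big\}.\tag{7}$$
Moreover, $\operatorname{tr}(I-P)$ is a concave function of the empirical feature covariance. Jensen's inequality, applied to both quantities, gives
$$\mathbb E\big[f^\top Pf+\operatorname{tr}(I-P)\big]\le2n\mathcal B.$$

By (5), the conditional mean of each of the two terms of $\beta$ is at most $C[f^\top Pf+\operatorname{tr}(I-P)]$. For the second term, use $\mathbb E_\xi(Py)_j^2\le(Pf)_j^2+1$. This proves the first claim.

The leave-one-out prediction at $x_j$ differs from $f_j$ by $-[(Pf)_j+\sum_{k\ne j}P_{jk}\xi_k]/p_j$. Its conditional second moment is at most $C[(Pf)_j^2+1-p_j]$. Averaging over $j$ proves the second claim.

For the third, put $c_{jk}=P_{jk}^2/(p_jp_k)$. By block inversion, the residual at $x_j$ after removing both $j$ and $k$ is
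$$r_{j|k}=\frac{r_j-P_{jk}r_k/p_j}{1-c_{jk}}.$$
The number $1/(p_j(1-c_{jk}))$ is a diagonal entry of a Schur complement of $I+G$, so it is at most $1+s$. Thus $(1-c_{jk})^{-2}\le1+CP_{jk}^2$, and
$$r_{j|k}^2\le r_j^2-2u_jP_{jk}r_k+CP_{jk}^2(r_j^2+r_k^2).$$
Sum over $j\neq k$. By (5), the last terms contribute at most $C\beta$. Since $u_jr_j\ge0$, the middle terms contribute at most $2u^\top(I-P)r$, which is at most $C\beta$ by (6). Divide by $q(q-1)$ and take expectations. ∎

For $V\succeq0$ put $Q(V)=y^\top Vy+u^\top Vu+\sum_jr_j^2V_{jj}$. This map is linear and monotone. By (5) and (6), $Q(W)\le C\beta$.

**Lemma 3.** *Let $F$ be symmetric with $\|P^{1/2}FP^{1/2}\|\le1/2$. Let $r'$ be the residual vector for $G+F$, and put $V=PFPFP$. Then*
$$\|r'-r\|^2\le CQ(V),\qquad\|r'\|^2\le\|r\|^2+\Lambda(F)+CQ(V).$$
*Here $\Lambda$ is a linear functional satisfying $|\Lambda(F)|\le Cq\|P^{1/2}FP^{1/2}\|$ for all symmetric $F$.*

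*Proof.* Let $P'=(I+G+F)^{-1}$, so that $\frac23P\preceq P'\preceq2P$. Put $\Delta=P'-P$. Then
$$\Delta=-P'FP=-PFP+U,\qquad 0\preceq U=PFP'FP\preceq2V,\qquad\Delta^2=PFP'^2FP\preceq4V.$$
With $e_j=(\Delta y)_j-r_j\Delta_{jj}$ we have $r_j'-r_j=e_j/p_j'$. Since $\Delta_{jj}^2\le(\Delta^2)_{jj}$,
$$\sum_j\big(e_j^2+r_j^2\Delta_{jj}^2\big)\le CQ(V).$$
This gives the first claim.

Next,
$$r_j'^2-r_j^2=2u_je_j-\frac{2r_j\Delta_{jj}e_j}{p_jp_j'}+\frac{e_j^2}{p_j'^2},$$
and the last two terms sum to at most $CQ(V)$. In $2\sum_ju_je_j$, the part $-PFP$ of $\Delta$ contributes
$$\Lambda(F)=-2u^\top PFPy+2\sum_ju_jr_j(PFP)_{jj}.$$
The part $U$ contributes at most $2u^\top Uy\le u^\top Uu+y^\top Uy\le2Q(V)$. The bound on $\Lambda$ follows from $\|u\|,\|r\|,\|y\|\le C\sqrt q$. ∎

We also need a crude estimate. Let $G',G''\succeq0$ have diagonal entries at most $C$. The weight vector $w'$ of a leave-one-out prediction under $G'$ satisfies $\|w'\|^2\le G'_{jj}$. The two predictions at $x_j$ differ by
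$$(-w',1)^\top(G'-G'')(\alpha'',0),$$
where the coefficient vector $\alpha''$ under $G''$ has norm at most $\sqrt n$. Therefore
$$\text{both predictions are bounded by }C\sqrt n\text{ and differ by at most }C\sqrt n\,\|G'-G''\|.\tag{8}$$

## B APPROXIMATING A KERNEL BY A LIST

**Lemma 4.** *Let $|\tau|\le s$ and $1/(100nT)\le\gamma\le1/(100L)$. There is a random list $S$, independent of the data and of length at most $CLn\Gamma/\gamma$, such that for every $i\in[n/2,n]$,*
$$\mathbb E\,\mathcal E_i(S)\le\mathcal E_i(\tau)+C\gamma\mathcal B,\qquad\mathbb E\|A_S(D)-A_\tau(D)\|_\mu^2\le C\gamma\mathcal B,$$
*where $\mu\sim\rho$ and $D\sim\mu^i$.*

*Proof.* We may assume $\tau\ne0$. Use the notation of Appendix A, and let $G_\omega$ be the Gram matrix of $k_\omega$.

*Step 1: leverage bounds.* We construct $w:\Omega\to[1,n+1]$, not depending on $i$, such that
$$\mathbb P\big(\operatorname{tr}(PG_\omega)>w(\omega)\big)\le\zeta\ \text{ for all }\omega,\qquad\bar w:=\int w\,d\tau\le CLn\Gamma.\tag{9}$$
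If the marginals differ, take $w=n+1$. If they agree, with integral operator $\Sigma$, put
$$\bar\ell(\omega)=\min_g\big\{(n+1)\,\mathbb E\|\varphi(x,\omega)-g(x)\|^2+\|g\|_\tau^2\big\},$$
where $g$ has $o$ coordinates in the RKHS.

Apply (7) to each coordinate of $\varphi(\cdot,\omega)$ and insert the minimizer $g$. This gives
$$\operatorname{tr}(PG_\omega)\le\|g\|_\tau^2+\sum_j\|\varphi(x_j,\omega)-g(x_j)\|^2.$$
The right side has mean at most $\bar\ell$, and its summands are independent and lie in $[0,2+2s\bar\ell]$. By the Chernoff bound it is at most $CL(1+\bar\ell)$ with probability at least $1-\zeta$.

Take $w=\min\{n+1,CL(1+\bar\ell)\}$. The quantity $\bar\ell(\omega)$ is the quadratic form of $(\Sigma+\frac1{n+1})^{-1}$, summed over the coordinates of $\varphi(\cdot,\omega)$. Hence
$$\int\bar\ell\,d\tau=\operatorname{tr}\Sigma\big(\Sigma+\tfrac1{n+1}\big)^{-1}\le2d_{\rm eff},$$
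which proves (9).

*Step 2: the list.* Let $M=\lceil\bar w/\gamma\rceil$. Then $M\le CLn\Gamma/\gamma$ and $M\le Cn^2T$. Draw $\omega_1,\dots,\omega_M$ independently from $w\tau/\bar w$, and set
$$a_k=\frac{\bar w}{Mw(\omega_k)}\le\frac{\gamma}{w(\omega_k)}.$$
To obtain $S$, move each $\omega_k$ to the net and round $a_k$ down to the grid. If $\sum_ka_k>2s$, set all amplitudes to zero.

*Step 3: concentration.* Condition on the data, and let $\Omega'=\{\omega:\operatorname{tr}(PG_\omega)\le w(\omega)\}$. Put
$$Z_k=a_kG_{\omega_k}\mathbf 1\{\omega_k\in\Omega'\},\qquad F=\sum_k(Z_k-\mathbb EZ_k).$$
Then $G+F=\sum_kZ_k+\int_{\Omega\setminus\Omega'}G_\omega\,d\tau\succeq0$. Since $\operatorname{tr}(PZ_k)\le\gamma$, we have $Z_kPZ_k\preceq\gamma Z_k$. Therefore
$$\mathbb E[FPF]\preceq\gamma G.\tag{10}$$

Let $\mathcal G$ be the event that $\|P^{1/2}FP^{1/2}\|\le1/2$ and $\sum_ka_k\le2s$. By (4) and the Chernoff bound,
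$$\mathbb P(\mathcal G^c)\le2qe^{-1/(10\gamma)}+e^{-s/(3\gamma)}\le Cn(nT)^{-10}.$$

Apply Lemma 3 on $\mathcal G$. By (10), $\mathbb EQ(V)\le\gamma Q(W)\le C\gamma\beta$. Also $\mathbb E\Lambda(F)=0$ and $\mathbb E\|P^{1/2}FP^{1/2}\|^2\le\gamma q$. The Cauchy–Schwarz inequality then gives
$$|\mathbb E\Lambda(F)\mathbf 1_{\mathcal G}|=|\mathbb E\Lambda(F)\mathbf 1_{\mathcal G^c}|\le Cq(nT)^{-2}.$$
Now average over the data and use Lemma 2. Both $q^{-1}\mathbb E\|r'\|^2\mathbf 1_{\mathcal G}-\mathcal E_i(\tau)$ and $q^{-1}\mathbb E\|r'-r\|^2\mathbf 1_{\mathcal G}$ are at most $C\gamma\mathcal B+C(nT)^{-2}$.

*Step 4: remaining errors.* Let $G_S$ be the Gram matrix of $S$. Rounding and (9) give
$$\mathbb E\,\|G_S-G-F\|\mathbf 1_{\mathcal G}\le2qM\zeta+2qs\zeta\le Cn^3T\zeta.$$
On $\mathcal G$ both $G_S$ and $G+F$ have bounded diagonals. By (8), replacing $G+F$ with $G_S$ changes the two quantities of Step 3 by at most $Cn^4T\zeta\le C(nT)^{-2}$. By (8) again, the event $\mathcal G^c$ contributes at most $Cn\,\mathbb P(\mathcal G^c)\le C(nT)^{-2}$. Finally, $(nT)^{-2}\le100\gamma\mathcal B$. ∎

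## C PROOF OF THEOREM 1

The square loss on $[-1,1]$ is $1/8$-exp-concave. The weighted average forecaster with learning rate $1/8$ and prior $\pi$ therefore has regret at most $8\log(1/\pi(S))$ against each expert $S$, on every sequence [Cesa-Bianchi and Lugosi, 2006, Sec. 3.3].

Run this forecaster through $T+1$ independent tasks. In each task it predicts label $i+1$ for every $i\in\mathcal I$, with experts $h_{S,i}$. Its weights on task $t+1$ at step $i$ are $q_{t,i}$, with that task in the role of the new one. Take expectations, apply Jensen's inequality to the average over $t$, and note that clipping does not increase the loss. For every list $S$ we get
$$\frac1m\sum_{i\in\mathcal I}\mathcal E_i(\hat f_i)\le\frac1m\sum_{i\in\mathcal I}\mathcal E_i(S)+\frac{8M(S)H}{m(T+1)}.$$
Averaging over the list of Lemma 4 bounds the left side of (1) by $C\Gamma(\gamma+\epsilon^2/\gamma)$. The choice $\gamma=\min\{\epsilon,1/(100L)\}$ gives (1).

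For (2), the choice of $m$ gives $\epsilon\le\delta$ and $(m-1)/n\le\delta$. By Lemma 2, $\mathcal E_i(\tau)\le\mathcal E_n(\tau)+C\delta\mathcal B$ for all $i\in\mathcal I$. By convexity, $\mathcal E_n(\bar f)\le m^{-1}\sum_i\mathcal E_i(\hat f_i)$. Combining these facts with (1) proves (2). ∎

## D PROOFS OF LEMMA 1 AND THEOREM 2

*Proof of Lemma 1.* Let $z,z_1,\dots,z_n$ be the feature vectors of $x,x_1,\dots,x_n$ under $K_S$. Their squared norms are at most $2s$. We may project onto the span of $z_1,\dots,z_n$, which has dimension at most $n$. Put
$$B=I+\sum_jz_jz_j^\top,\qquad U_J=B^{-1/2}\sum_{j\in J}z_jz_j^\top B^{-1/2}.$$
Then
$$A_S(D^{-J})(x)=z^\top B^{-1/2}(I-U_J)^{-1}B^{-1/2}\sum_{j\notin J}y_jz_j.\tag{11}$$
For every $J$ we have $0\preceq U_J\preceq I$, $\|(I-U_J)^{-1}\|\le1+2sn$, and $\|B^{-1/2}\sum_{j\notin J}y_jz_j\|\le\sqrt n$.

*Step 1: a spectral gap.* Let $J$ contain each index independently with probability $p\le1/4$. Put $\theta=CL\ge1$ and $B_\theta=\theta I+\sum_jz_jz_j^\top$. The matrices $B_\theta^{-1/2}z_jz_j^\top B_\theta^{-1/2}$ have norm at most $2s/\theta$, and their sum is at most $I$. By (4) with $u=1/4$,
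$$\sum_{j\in J}z_jz_j^\top\preceq\tfrac12B_\theta$$
except with probability $2ne^{-c\theta}$. On this event,
$$I+\sum_{j\notin J}z_jz_j^\top\succeq\frac{B_\theta}{2\theta}\succeq\frac B{2\theta},\qquad\text{so}\qquad\|U_J\|\le1-\frac1{2\theta}.$$

*Step 2: a polynomial.* In (11), replace $(I-U_J)^{-1}$ by $\sum_{a<k}U_J^a$, with $k=\lceil CL^2\rceil$. The expected error is at most $Cn^{3/2}(e^{-k/(2\theta)}+ne^{-c\theta})$. With suitable constants this is at most $(nT)^{-2}/16$.

The truncated expression has degree at most $k$ in the indicators of $J$. Its expectation is therefore a polynomial $\Pi(p)$ of degree at most $k$, and $\Pi(0)=A_S(D)(x)$ exactly.

*Step 3: extrapolation.* Put $p_0=1/(8k^2)$, and let $\mathsf T_k$ be the Chebyshev polynomial. By its extremal property, every polynomial of degree at most $k$ satisfies
$$|\Pi(0)|\le\mathsf T_k(1+2/k^2)\max_{[p_0,1/4]}|\Pi|\le e^2\max_{[p_0,1/4]}|\Pi|.$$
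By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[p_0,1/4]$, of total variation at most $e^2<8$, such that $\Pi(0)=\int\Pi\,d\chi$ for all such polynomials. It depends only on $k$.

Put $n_0=p_0n/2$ and $\nu(J)=\int p^{|J|}(1-p)^{n-|J|}d\chi(p)$. Discard the sets with $|J|\notin[n_0,n/2]$. For each $p\in[p_0,1/4]$ they have probability at most $2e^{-p_0n/8}$, and all predictions are bounded by $\sqrt{2sn}$. For $n\ge C_0L^5$, discarding them costs at most $(nT)^{-2}/2$. Step 2 costs at most the same amount. ∎

*Proof of Theorem 2.* The assumptions give $T^{-1/2}\le\varepsilon\le1/(100L)$. Hence $b$ is well defined and $b+1\le CL$. For a chain, define
$$\bar{\mathcal R}=\operatorname{av}_t\mathcal R_{\mu_t}(A_{S_b}(D_t)),\qquad Y_l=\operatorname{av}_t\sum_J\nu(J)\langle g^J_{l,t},f_{\mu_t}\rangle_{\mu_t}.$$
The datasets are i.i.d. and shuffled, so $\mathcal E_n(\hat f)$ equals $\mathbb E\bar{\mathcal R}$ at the selected chain.

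Expand the square, apply Lemma 1, and telescope in $l$. For every chain,
$$\Big|\bar{\mathcal R}-\Xi-\operatorname{av}_t\|A_{S_b}(D_t)\|_{\mu_t}^2+2\sum_lY_l\Big|\le2(nT)^{-2},\tag{12}$$
where
$$\Xi=\operatorname{av}_t\Big[\mathbb E_{\mu_t}y^2-2\sum_J\nu(J)\langle\tilde f^J_t,f_{\mu_t}\rangle_{\mu_t}\Big]$$
does not depend on the chain.

*Step 1: the criterion bounds the risk.* Fix $l$, $S_l$, $S_{l-1}$ and $J$. Condition on the tasks and on all examples outside $J$. The functions $g_t=\operatorname{sign}(\nu(J))\,g^J_{l,t}$ are then fixed, and the examples in $J$ are independent. Since $e^{\operatorname{clip}(v)}\le1+v+v^2$ for all real $v$, the variable
$$X_J=\operatorname{av}_t\Big[\frac1{\eta_l|J|}\sum_{j\in J}\operatorname{clip}(\eta_ly_{tj}g_t(x_{tj}))-\langle g_t,f_{\mu_t}\rangle_{\mu_t}-\eta_l\|g_t\|_{\mu_t}^2\Big]$$
satisfies $\mathbb E\exp(\eta_l(T+1)|J|X_J)\le1$. As $8\kappa\le(T+1)|J|$, Jensen's inequality gives $\mathbb E\exp(8\kappa\eta_lX_J)\le1$.

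Clipping is odd, so $\hat Y_l-Y_l-\eta_lV_l=\sum_J|\nu(J)|X_J$. By convexity and $\sum_J|\nu(J)|\le8$,
$$\mathbb E\exp\big(\kappa\eta_l(\hat Y_l-Y_l-\eta_lV_l)\big)\le1.$$
Define
$$Z_l=\log\sum_{S_l,S_{l-1}}\pi(S_l)\pi(S_{l-1})\exp\big(\kappa\eta_l(\hat Y_l-Y_l-\eta_lV_l)\big),$$
omitting $S_{-1}$ when $l=0$. Then $\mathbb EZ_l\le0$. Moreover, for all chains simultaneously,
$$Y_l\ge\hat Y_l-\eta_lV_l-\frac{(M(S_l)+M(S_{l-1}))H+Z_l}{\kappa\eta_l}.$$
Together with (12), this gives
$$\mathcal E_n(\hat f)\le\mathbb E[\Xi+\min\operatorname{crit}]+2(nT)^{-2}.\tag{13}$$

*Step 2: a good chain.* Draw each $S_l$ from Lemma 4 with $\gamma=\gamma_l$, independently of the data. Since $|\operatorname{clip}(v)-v|\le v^2$, we have $\mathbb E\hat Y_l\ge\mathbb E[Y_l-\eta_lV_l]$. Bound the minimum in (13) by the criterion of this chain, and use (12) again:
$$\mathcal E_n(\hat f)\le\mathbb E\,\mathcal E_n(S_b)+\sum_l\Big[4\eta_l\,\mathbb EV_l+\frac{2(M(S_l)+M(S_{l-1}))H}{\kappa\eta_l}\Big]+4(nT)^{-2}.\tag{14}$$

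We bound the terms of (14) in turn.

- Since $\gamma_b<2\varepsilon$, Lemma 4 gives $\mathbb E\,\mathcal E_n(S_b)\le\mathcal E_n(\tau)+C\varepsilon\Gamma$.
- Let $l\ge1$. Each $D_t^{-J}$ has at least $n/2$ examples, so Lemma 4 compares both predictors in $g^J_{l,t}$ with $A_\tau(D_t^{-J})$. This gives $\mathbb EV_l\le C\gamma_l\Gamma$, and hence $\eta_l\mathbb EV_l\le C\varepsilon\Gamma$.
- Let $l=0$. By Lemmas 2 and 4, $\mathbb E\|A_{S_0}(D_t^{-J})-f_{\mu_t}\|_{\mu_t}^2\le C\Gamma$. The pilot obeys the same bound, by (1) and Lemma 2 applied at $n'$. Indeed, passing to $n'$ with the same net does not increase $L$ or $H$, increases $\Gamma$ by at most a constant factor, and gives $\epsilon^2\le2LH/T\le1/L$. Thus $\eta_0\mathbb EV_0\le CL\varepsilon\Gamma$.
- Each length penalty is at most
$$C\,\frac{Ln\Gamma}{\gamma_l}\cdot H\cdot\frac{L^4}{nT}\cdot\frac{\gamma_l}{\varepsilon}=C\varepsilon\Gamma.$$

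There are at most $CL$ levels, and $(nT)^{-2}\le\varepsilon\Gamma$. The total excess is therefore at most $CL\varepsilon\Gamma$, which is (3). ∎

## E PROOF OF THEOREM 3

For $\omega\in\{1,\dots,R\}^d$, the functions $\sqrt2\cos\langle\omega,x\rangle$ and $\sqrt2\sin\langle\omega,x\rangle$ are orthonormal under uniform inputs. In both parts we draw the environment at random. A lower bound on average then holds for some realization.

*Part (a).* Draw $k=2T$ frequencies independently and uniformly from $\{1,\dots,R\}^d$. A task chooses an index $j$ and a phase $\phi$ uniformly, and has labels $y=f(x)=\cos(\langle\omega_j,x\rangle+\phi)$.

For $\tau=k^{-1}\sum_j\delta_{\omega_j}$ we have $\|f\|_\tau^2\le k$. By (5) with $s=1$ and by (7),
$$\mathcal E_n(\tau)\le\frac{4\,\mathbb E\,y^\top Py}{n+1}\le\frac{8T}n.$$

With probability at least $1/2$, the index of the new task does not occur among the training tasks. Its frequency and phase are then independent of the span of $v_0,\dots,v_n$. The second moment operator of $f$ has norm $1/(4R^d)$. So the projection of $f$ onto this span has mean squared norm at most $(n+1)/(4R^d)\le1/4$. Since $\|f\|^2=1/2$, the risk is at least $\frac12\cdot\frac14=\frac18$.

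*Part (b).* Put
$$h=d\log R,\qquad\theta=\tfrac1{100}\sqrt{h/T},\qquad k=\lceil an/\theta\rceil,\qquad a'=k\theta/n\in[a,2a].$$
The condition on $R$ allows us to choose $k$ disjoint blocks in $\{1,\dots,R\}^d$, each of size at least $R^{d/2}$. Draw $\omega_j$ uniformly from block $j$, and set $\tau=(\theta/n)\sum_j\delta_{\omega_j}$.

We first allow unbounded labels. Each task has $f=\sum_jf_j$, where the $f_j$ are independent centered Gaussian processes with covariance $(\theta/n)k_{\omega_j}$. The labels are $z=f(x)+\xi$ with standard Gaussian noise. The zero predictor has risk $1+a'$. We call the reduction from this value the *gain*.

*Step 1: the oracle.* Given the frequencies, $A_\tau$ is the posterior mean. It therefore does at least as well as $g=\frac25\sum_{l\le i}K_\tau(\cdot,x_l)z_l$. The kernel has $2k$ nonzero eigenvalues, all equal to $\upsilon=\theta/(2n)$. Thus
$$\mathbb E\langle f,g\rangle=\tfrac25\,ia'\upsilon,\qquad\mathbb E\|g\|^2=\tfrac4{25}\,ia'\upsilon\big(1+a'+(i-1)\upsilon\big)\le\tfrac25\,ia'\upsilon.$$
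For $i\ge n/2$ the gain of the oracle is at least $a'\theta/10$.

*Step 2: the learner.* Let $\mathcal D$ consist of the training tasks and $n$ examples of the new task. By orthogonality of the blocks, the gain of any learner is at most $\sum_j\mathbb E\|\mathbb E[f_j\mid\mathcal D]\|^2$.

To bound term $j$, reveal the frequencies and functions of all other blocks in all tasks. This can only increase the term. After subtracting those functions, the data consist of block $j$ plus unit noise.

Let $p_\omega$ be the posterior probability that $\omega_j=\omega$, and let $g_\omega$ be the posterior mean of $f_j$ given that event. The functions $g_\omega$ are orthogonal, so term $j$ is at most
$$\mathbb E\sum_\omega p_\omega^2\|g_\omega\|^2=\mathbb E\,p_{\omega_j}\|g_{\omega_j}\|^2\le\big(\mathbb Ep_{\omega_j}\big)^{1/2}\big(\mathbb E\|g_{\omega_j}\|^4\big)^{1/2}.$$
Given $\omega_j$ and the inputs, $g_{\omega_j}$ is centered Gaussian. Its two coefficients in the basis $\sqrt{\theta/n}\,(\cos,\sin)$ have total variance at most $\theta$. The last factor is therefore at most $\sqrt3\,\theta^2/(2n)\le\theta^2/n$.

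For one task, the Kullback–Leibler divergence of the reduced data from pure noise is at most $\frac14\operatorname{tr}[(\theta G_\omega/n)^2]\le\theta^2$. The mutual information between $\omega_j$ and the data is thus at most $(T+1)\theta^2$. Now $\mathbb Ep_{\omega_j}$ is the probability that a posterior sample equals $\omega_j$. Fano's inequality gives
$$\mathbb Ep_{\omega_j}\le\frac{(T+1)\theta^2+\log2}{h/2}\le\frac1{400},$$
provided the constant in the condition on $R$ is large enough.

The gain of the learner is consequently at most $k\theta^2/(20n)=a'\theta/20$. Its excess risk over the oracle is at least $a'\theta/20$ for every $i\in\mathcal I$.

*Step 3: bounded labels.* Put $y=\operatorname{clip}(\sigma z)$ with $\sigma^{-2}=C_1L$. Each $z$ is centered Gaussian with variance at most two, so
$$\delta_0^2:=\mathbb E(y/\sigma-z)^2\le8(nT)^{-C_1/4}.$$

A learner that sees $y$ is a special case of one that sees $z$. In units of $\sigma$, replacing its target by $y$ changes its root mean squared error by at most $\delta_0$. KRR is linear in the labels, with weight vector of norm at most one. Its root mean squared error therefore changes by at most $(1+\sqrt n)\delta_0$.

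Since $a'\theta\ge1/(100n\sqrt T)$, a large absolute constant $C_1$ leaves an excess risk of at least $\sigma^2a'\theta/40$. This is the claimed lower bound.

Finally, $|f_\mu|\le\sigma|f|$ and $d_{\rm eff}\le na'$. Taking $g=0$ in the definition of $\mathcal B$ gives $\mathcal B(\tau)\le2a'+1/n\le5a$. ∎
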